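\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\mathrm{Im}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\one}{\mathbf{1}}

\title{Subquadratic Controllable Sequences for Switched Linear Systems with Few Invertible Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controllable discrete-time switched linear system in dimension $n$ with invertible state matrices is known to have a controllable switching sequence of length at most $n(n+1)/2$. This is optimal when there are at least $n$ modes. We prove that, with $m$ modes and $n\ge2$, length $3\sqrt m\,n^{3/2}\ln n$ also suffices, so that quadratic length requires a nearly linear number of modes. For $2\le m\le n$, we obtain single-input systems with invertible state matrices that need length $c\,m^{2/3}n^{4/3}/\ln^2(2n/m)$, where $c>0$ is an absolute constant. For fixed $m\geq2$ the worst-case exponent therefore lies between $4/3$ and $3/2$; its exact value is left open. If singular matrices are allowed, two modes can already force quadratic length.
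\end{abstract}

\section{Introduction}

We consider the switched linear control system in $\R^n$
\begin{equation}\label{sys}
x_k=A_{i_k}x_{k-1}+B_{i_k}u_k,\qquad k\ge1,
\end{equation}
in which the controller selects both the input $u_k$ and the mode $i_k\in\{1,\dots,m\}$. A finite sequence of modes is called controllable if the inputs can steer the origin to any prescribed final state along it. The system is controllable if every state can be reached from the origin, which is equivalent to the existence of a controllable sequence~\cite{SC}. Let $\mathcal L(n,m)$ be the largest possible length of a shortest controllable sequence, over all controllable systems~\eqref{sys} with invertible matrices $A_i$. Our subject is the dependence of $\mathcal L(n,m)$ on the number of modes.

The question goes back to Conner and Stanford~\cite{CS84,CS87}, who found that $n$ steps need not suffice. They studied the same maximum for input matrices of prescribed rank. In rank one it is denoted by $\mathcal B(n,1,m)$, and they proved that it is at least $2n-2$ for $m\ge2$. The reachable set was described in~\cite{GSL}. The closest earlier work is that of Mason and Girard, whose main result~\cite[Theorem~2]{MG} states that
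\begin{equation}\label{MG}
\mathcal L(n,m)\le\frac{n(n+1)}2,\qquad
\mathcal L(n,m)\ge n+\frac{m(m-1)}2\quad\text{if } m\le n.
\end{equation}
This determines $\mathcal L(n,m)$ for $m\ge n$. For $m<n$ they expect the upper bound not to be tight. When $m\geq2$ is fixed, these estimates allow any growth between linear and quadratic. We exclude both extremes.

Combinatorial analogues have been studied in other fields. For synchronizing automata with a sink, the quadratic bound on reset words is attained over a growing alphabet~\cite{Rys}, and quadratic examples with two letters are known~\cite{Mar,Ana}. When the $A_i$ are permutation matrices and the input acts on one coordinate, reachable spaces correspond to the inverted orbits of~\cite{BE}. The growth exponent $0.7674\ldots$ obtained in~\cite{BE,BNZ} for the first Grigorchuk group corresponds here to its reciprocal $1.303\ldots$, slightly below our exponent $4/3$. For general matrices the reachable spaces are not coordinate subspaces, and this is the main difficulty in proving an upper bound.

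Section~\ref{sec:upper} contains the main result: $\mathcal L(n,m)\le3\sqrt m\,n^{3/2}\ln n$ for $n\ge2$. The logarithm can be removed if the set of state matrices is closed under inversion. In Section~\ref{sec:lower} we prove a lower bound of order $m^{2/3}n^{4/3}/\ln^2(2n/m)$ for $2\le m\le n$. Section~\ref{sec:deg} shows that the upper bound fails for singular matrices, and Section~\ref{sec:concl} lists what remains open.

{\bf Notations:} We write $[n]=\{1,\dots,n\}$ and $\Sigma=[m]$. A finite sequence $\pi$ of modes has length $|\pi|$, and $\epsilon$ is the empty sequence. The space reachable from the origin along $\pi$ is determined by
\begin{equation}\label{rec}
\mathcal R(\epsilon)=\{0\},\qquad \mathcal R(\pi i)=A_i\mathcal R(\pi)+\im(B_i)\quad(i\in\Sigma).
\end{equation}
Thus $\pi$ is controllable when $\mathcal R(\pi)=\R^n$. The canonical basis is $e_1,\dots,e_n$, and $\one=\sum_je_j$. For $a\in\R^n$, $|a|$ is the Euclidean norm, and $a(S)=\sum_{j\in S}a_j$ for $S\subseteq[n]$. The $k$-th exterior power of a space $U$ is $\Lambda^kU$, with $\Lambda^0U=\R$. A matrix acts on $\Lambda^k\R^n$ by $A(x_1\wedge\dots\wedge x_k)=Ax_1\wedge\dots\wedge Ax_k$. Given a basis $v=(v_1,\dots,v_n)$, we denote by $v_S$ the exterior product of the $v_j$, $j\in S$, in increasing order of $j$.

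\section{Short controllable sequences}\label{sec:upper}

No restriction is placed in this section on the sizes or ranks of the matrices $B_i$.

\begin{theorem}\label{thm:upper}
Let $n\ge2$. Suppose that~\eqref{sys} is controllable and that $A_1,\dots,A_m$ are invertible.
\begin{itemize}
\item[1.] Some controllable sequence has length at most $3\sqrt m\,n^{3/2}\ln n$.
\item[2.] If, in addition, each $A_i^{-1}$ belongs to $\{A_1,\dots,A_m\}$, some controllable sequence has length at most $2n+1.3\sqrt m\,n^{3/2}$.
\end{itemize}
\end{theorem}

Item~1 is strictly better than~\eqref{MG} whenever $m\le n/(36\ln^2n)$. With our constants this requires $n$ to be in the thousands. It also shows that $\mathcal L(n,m)\ge\eta n^2$, with $\eta>0$, forces $m\ge\eta^2n/(9\ln^2n)$.

The construction in~\cite{MG} gains one dimension at a time. We instead distribute the minimal length among $n$ directions of the state space. We do this in such a way that input directions are cheap and each $A_i$ changes the vector of costs by only $O(\ln n)$ in Euclidean norm. Controllability then prevents the costs from being large. The exponent $3/2$ was suggested by the Varopoulos--Carne estimate for random walks~\cite{Carne}, although the proof does not use that estimate.

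\subsection{Weights and their centers}

A \emph{weight} on a finite-dimensional real vector space $E$ is a map $\alpha:E\to\R\cup\{-\infty\}$, equal to $-\infty$ exactly at $0$, such that $\{\alpha\le t\}$ is a subspace for every $t\in\R$. It takes finitely many values. A basis $(v_j)$ is \emph{adapted} to $\alpha$ if each of these subspaces is spanned by the basis vectors it contains. In that case
\[
\alpha\Big(\sum_jx_jv_j\Big)=\max\{a_j\mid x_j\ne0\},\qquad a_j=\alpha(v_j).
\]
Conversely, this formula defines a weight for every basis and every real vector $a$, which we call its \emph{value vector}. We use the classical fact that any two flags of subspaces, and hence any two weights, have a common adapted basis (see~\cite[Section~5.4]{Chen}).

The number of indices $j$ with $a_j\le t$ is $\dim\{\alpha\le t\}$. Hence
\[
\tr\alpha=\sum_ja_j\qquad\text{and}\qquad\|\alpha\|=|a|
\]
do not depend on the adapted basis. The restriction $\alpha|U$ to a subspace $U$ is again a weight. If $F,\beta$ are weights on $E\neq\{0\}$ and $t_1<\dots<t_q$ are the finite values of $\beta$, set
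\[
\langle F,\beta\rangle=t_q\tr F-\sum_{l=1}^{q-1}(t_{l+1}-t_l)\tr\big(F|\{\beta\le t_l\}\big).
\]
This is the usual scalar product of filtrations. The minimization performed below is modeled on its use in the theory of instability~\cite{Kempf,Chen,Cornut}. We prove the properties that we need.

\begin{lemma}\label{lem:pair}
Let $F$ be a weight on $E$, let $u_1,\dots,u_N$ be any basis of $E$, and put
\[
f(s)=\min\{F(x)\mid x\in u_s+\spn\{u_1,\dots,u_{s-1}\}\}.
\]
Then $\sum_sf(s)=\tr F$. If the basis is adapted to a weight $\beta$, then $\langle F,\beta\rangle\le\sum_sf(s)\beta(u_s)$, with equality when $\beta(u_1)\le\dots\le\beta(u_N)$.
\end{lemma}

\begin{proof}
Let $U_s=\spn\{u_1,\dots,u_s\}$. The difference
\[
\dim(U_s\cap\{F\le t\})-\dim(U_{s-1}\cap\{F\le t\})
\]
is $1$ for $t\ge f(s)$ and $0$ otherwise. Therefore $\tr(F|U_s)=\tr(F|U_{s-1})+f(s)$, which gives the first assertion.

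Now let $I\subseteq[N]$, and apply that assertion to the subspace with ordered basis $(u_s)_{s\in I}$. The minima are then taken over smaller sets, so
\[
\tr\big(F|\spn\{u_s\mid s\in I\}\big)\ge\sum_{s\in I}f(s),
\]
with equality if $I$ is an initial segment. It remains to compare the definition of $\langle F,\beta\rangle$ with the identity
\[
\sum_sf(s)\beta(u_s)=t_q\sum_sf(s)-\sum_{l=1}^{q-1}(t_{l+1}-t_l)\sum_{s:\,\beta(u_s)\le t_l}f(s).\qedhere
\]
\end{proof}

A \emph{graded weight} is a family $F=(F_0,\dots,F_n)$, where $F_k$ is a weight on $\Lambda^k\R^n$. A basis $v$ of $\R^n$ and a total order $\prec$ on the subsets of $[n]$ turn it into the set function
\[
F^{v,\prec}(S)=\min\big\{F_{|S|}(\omega)\ \big|\ \omega\in v_S+\spn\{v_{S'}\mid S'\prec S,\ |S'|=|S|\}\big\}.
\]
By Lemma~\ref{lem:pair},
\begin{equation}\label{level}
\sum_{|S|=k}F^{v,\prec}(S)=\tr F_k.
\end{equation}

The Shapley value~\cite{Shapley} of a set function $f$ is the vector $\phi(f)\in\R^n$ with entries
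\[
\phi_j(f)=\sum_{S\not\ni j}c_{|S|+1}\big(f(S\cup\{j\})-f(S)\big),\qquad c_k=\frac{(k-1)!\,(n-k)!}{n!}.
\]
It is linear in $f$ and vanishes on constants. With $c_0=c_{n+1}=0$, collecting terms gives
\begin{equation}\label{shap}
\phi(f)\cdot a=\sum_{k=0}^n\sum_{|S|=k}f(S)\Big((c_k+c_{k+1})\,a(S)-c_{k+1}\,a([n])\Big).
\end{equation}
In particular $\phi(f)\cdot\one=f([n])-f(\emptyset)$.

We need a version of $\phi$ that involves no choice of basis. For a weight $\alpha$ on $\R^n$, let $\Lambda^k\alpha$ be the weight on $\Lambda^k\R^n$ such that $\{\Lambda^k\alpha\le t\}$ is spanned by the products $x_1\wedge\dots\wedge x_k$ with $\sum_j\alpha(x_j)\le t$. Suppose that $v$ is adapted to $\alpha$, with value vector $a$. Expanding these products shows that $(v_S)_{|S|=k}$ is adapted to $\Lambda^k\alpha$, with values $a(S)$. Define
\begin{align*}
h_F(\alpha)&=\sum_{k=0}^n\Big((c_k+c_{k+1})\langle F_k,\Lambda^k\alpha\rangle-c_{k+1}\tr F_k\,\tr\alpha\Big),\\
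J_F(\alpha)&=\tfrac12\|\alpha\|^2-h_F(\alpha).
\end{align*}
Lemma~\ref{lem:pair}, \eqref{level} and~\eqref{shap} yield
\begin{equation}\label{min}
h_F(\alpha)=\min_{\prec}\ \phi(F^{v,\prec})\cdot a.
\end{equation}
The minimum is attained by every order \emph{compatible} with $a$, meaning that $S'\prec S$ implies $a(S')\le a(S)$. It is important that this condition does not involve $F$.

A \emph{center} of $F$ is a weight on $\R^n$ that minimizes $J_F$.

\begin{lemma}\label{lem:center}
Every graded weight has a center. If $\alpha,\alpha'$ are centers of $F,F'$, the following hold.
\begin{itemize}
\item[(a)] $\tr\alpha=\tr F_n-\tr F_0$.
\item[(b)] If $v$ is adapted to $\alpha$ and $\prec$ puts the sets containing $1$ before all others, then $\alpha(v_1)\le\phi_1(F^{v,\prec})$.
\item[(c)] If $v$ is adapted to both $\alpha$ and $\alpha'$, with value vectors $a$ and $a'$, then
\[
|a-a'|\le\max_\prec\big|\phi\big((F')^{v,\prec}-F^{v,\prec}\big)\big|.
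\]
\end{itemize}
\end{lemma}

\begin{proof}
For a fixed basis $v$, regard $h_F$ and $J_F$ as functions $h$ and $J$ of the value vector. By~\eqref{min}, $h$ is a minimum of finitely many linear forms. Hence $J$ is continuous and coercive, and it attains its minimum. Since the $F_k$ take finitely many values, only finitely many set functions $F^{v,\prec}$ arise as $v$ and $\prec$ vary. So only finitely many functions $J$ arise, and a center exists. In every basis adapted to a center, its value vector $a$ minimizes $J$.

(a) We have $h(a+t\one)=h(a)+t(\tr F_n-\tr F_0)$. Differentiate $J(a+t\one)$ at $t=0$.

(b) The order is compatible with $-e_1$. For $t>0$, \eqref{min} therefore gives
\[
h(a-te_1)\ge h(a)+th(-e_1)=h(a)-t\phi_1(F^{v,\prec}).
\]
Consequently $0\le J(a-te_1)-J(a)\le-ta_1+t^2/2+t\phi_1(F^{v,\prec})$. Divide by $t$ and let $t\to0$.

(c) Let $h',J'$ correspond to $F'$, and let $D$ be the maximum in the statement. Since $h$ and $h'$ are concave, $J$ and $J'$ are $1$-strongly convex. Thus
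\[
J(a')\ge J(a)+\tfrac12|a-a'|^2,\qquad J'(a)\ge J'(a')+\tfrac12|a-a'|^2.
\]
Adding these inequalities, we get
\[
|a-a'|^2\le(h'-h)(a')-(h'-h)(a).
\]
Split the segment from $a$ to $a'$ into finitely many closed subsegments, each with a single order $\prec$ compatible with all its points. On such a subsegment, $h'-h$ is the linear form with coefficient vector $\phi((F')^{v,\prec}-F^{v,\prec})$. The right-hand side above is therefore at most $D|a-a'|$.
\end{proof}

\subsection{Length of the shortest controllable sequences}

One more estimate is needed. Its proof combines Owen's integral formula for the Shapley value~\cite{Owen}, the entropy argument behind Chang's inequality (see~\cite{IMR}), and an inequality of Kearns and Saul~\cite{KS}. We derive the latter by the concavity argument of~\cite{JJ}.

\begin{lemma}\label{lem:shap}
Let $g$ be a function on the subsets of $[n]$ with values in $[0,M]$. Suppose that its average over the sets of size $k$ is $1$ for every $k=0,\dots,n$. Then
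\[
|\phi(g)|\le4\sqrt{\ln M\,\ln n}+2.
\]
If $M=2$, then also $|\phi(g)|\le3.15$.
\end{lemma}

\begin{proof}
For $0<p<1$, let $S$ contain each element of $[n]$ independently with probability $p$, and let $\xi$ be its indicator vector. Put
\[
z=\E[g(S)(\xi-p\one)],\qquad y=\ln\frac p{1-p}.
\]
Pairing each set not containing $j$ with its union with $\{j\}$, we find
\[
z_j=p(1-p)\sum_{S\not\ni j}p^{|S|}(1-p)^{n-1-|S|}\big(g(S\cup\{j\})-g(S)\big).
\]
Since $c_k=\int_0^1p^{k-1}(1-p)^{n-k}dp$, it follows that
\begin{equation}\label{owen}
\phi(g)=\int_0^1\frac{z}{p(1-p)}\,dp=\int_{-\infty}^\infty z\,dy.
\end{equation}

The hypothesis gives $\E[g(S)]=1$ and $\E[g(S)|S|]=np$. Thus $\E[g(S)\xi]$ has nonnegative entries with sum $np$, and $z$ is its orthogonal projection onto $\one^\perp$. Hence $|z|\le np$. Using $\one-\xi$ instead gives $|z|\le n(1-p)$, so that
\begin{equation}\label{tail}
|z|\le ne^{-|y|}.
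\end{equation}

The function $\gamma(s)=\ln\cosh(\sqrt s/2)$ is concave on $[0,\infty)$, because $\gamma'(s)=\tanh(\sqrt s/2)/(4\sqrt s)$ is decreasing. We have $\ln(1+e^y)=y/2+\ln2+\gamma(y^2)$ and $p=1/2+2y\gamma'(y^2)$. For $y\ne0$ and $t\in\R$, these identities give
\[
\ln\E\, e^{t(\xi_j-p)}=\gamma((y+t)^2)-\gamma(y^2)-2yt\gamma'(y^2)\le t^2\gamma'(y^2)\le\frac{t^2}{4|y|}.
\]
For $\theta\in\R^n$, Jensen's inequality for the probability density $g$, followed by the independence of the $\xi_j$, yields
\[
\theta\cdot z\le\ln\E\big[g(S)e^{\theta\cdot(\xi-p\one)}\big]\le\ln M+\frac{|\theta|^2}{4|y|}.
\]
Taking $\theta=2|y|z$ shows that $|z|\le\sqrt{(\ln M)/|y|}$. In~\eqref{owen}, use this bound for $|y|\le\ln n$ and~\eqref{tail} elsewhere. This proves the first assertion.

If $M=2$, then $|g-1|\le1$. The centered variables $(\xi_j-p)/\sqrt{p(1-p)}$ are orthonormal, so Bessel's inequality for $g-1$ gives $|z|\le\sqrt{p(1-p)}$. By~\eqref{owen}, $|\phi(g)|\le\int_0^1(p(1-p))^{-1/2}dp<3.15$.
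\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $L$ be the length of a shortest controllable sequence. By~\eqref{MG}, $L+1\le n^2$. We treat both items together, setting
\[
(D,H)=\begin{cases}(4\sqrt2\ln n+2,\ 1+\ln n)&\text{for Item 1,}\\(3.15,\ 2)&\text{for Item 2.}\end{cases}
\]

\emph{Step 1: the graded weight of the system.} For nonzero $\omega\in\Lambda^k\R^n$, let
\[
T_k(\omega)=\min\Big\{t\in\{0,1,2,\dots\}\ \Big|\ \omega\in\sum_{|\pi|\le t}\Lambda^k\mathcal R(\pi)\Big\}.
\]
This defines a graded weight $T$ whose finite values lie in $[0,L]$, with $\tr T_0=0$ and $\tr T_n=L$. Let $\alpha$ be a center of $T$. Lemma~\ref{lem:center}(a) gives
\begin{equation}\label{trace}
\tr\alpha=L.
\end{equation}
For $i\in\Sigma$, define $T^i_k(\omega)=T_k(A_i^{-1}\omega)$. Then $\tr T^i_k=\tr T_k$. The definition of $J_F$ is invariant under linear isomorphisms, so $\alpha_i=\alpha\circ A_i^{-1}$ is a center of $T^i$.

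Let $b\in\im(B_i)$. By~\eqref{rec}, $A_i\Lambda^k\mathcal R(\pi)\subseteq\Lambda^k\mathcal R(\pi i)$ and $b\wedge A_i\Lambda^k\mathcal R(\pi)\subseteq\Lambda^{k+1}\mathcal R(\pi i)$. Hence
\begin{equation}\label{step}
T_k(\omega)\le T^i_k(\omega)+1,\qquad T_{k+1}(b\wedge\omega)\le T^i_k(\omega)+1,
\end{equation}
where $k<n$ in the second inequality.

\emph{Step 2: each mode moves the center by at most $D$.} For any basis $v$ and order $\prec$, write
\[
f=T^{v,\prec},\qquad f_i=(T^i)^{v,\prec},\qquad g_i=1+f_i-f.
\]
By~\eqref{step}, $0\le g_i\le L+1\le n^2$. By~\eqref{level}, $g_i$ has average $1$ over the sets of each size. In the setting of Item~2, the first inequality in~\eqref{step}, applied to a mode with matrix $A_i^{-1}$, gives $T^i_k\le T_k+1$, and so $g_i\le2$. In both cases Lemma~\ref{lem:shap} shows that $|\phi(f_i-f)|=|\phi(g_i)|\le D$.

For each $i$, fix a basis $v^i$ adapted to both $\alpha$ and $\alpha_i$. By Lemma~\ref{lem:center}(c),
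\begin{equation}\label{move}
\sum_{s=1}^n\big(\alpha(v^i_s)-\alpha_i(v^i_s)\big)^2\le D^2.
\end{equation}

\emph{Step 3: input directions have weight at most $H$.} Let $0\ne b\in\im(B_i)$. Choose a basis $v$ adapted to $\alpha$ with $v_1=b$, by applying the common basis property to $\alpha$ and the flag $\{0\}\subset\R b\subset\R^n$. Let $S'\prec S$ mean that the least element of the symmetric difference belongs to $S'$. The sets containing $1$ come first, and adjoining $1$ preserves the order among the other sets.

Suppose that $1\notin S$, and let $\omega$ attain the minimum defining $f_i(S)$. Then $b\wedge\omega$ is $v_{S\cup\{1\}}$ plus a combination of earlier basis elements. By~\eqref{step}, $f(S\cup\{1\})\le f_i(S)+1$, that is, $f(S\cup\{1\})-f(S)\le g_i(S)$. Lemma~\ref{lem:center}(b) and $g_i\geq0$ now give
\[
\alpha(b)\le\sum_{S\not\ni1}c_{|S|+1}\,g_i(S)\le\sum_{k=0}^{n-1}c_{k+1}\binom nk=\sum_{k=0}^{n-1}\frac1{n-k}\le1+\ln n.
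\]
In Item~2 the first sum is at most $2$, since its coefficients add up to $1$. Thus $\alpha(b)\le H$ in both cases.

\emph{Step 4: the gaps between the values of $\alpha$.} Let $a_1\le\dots\le a_n$ be the values of $\alpha$ on an adapted basis, and let $\delta_j=a_{j+1}-a_j$. Some $B_i$ is nonzero, so by Step~3 there is a largest index $j_0$ with $a_{j_0}\le H$.

Take $j_0\le j<n$ with $\delta_j>0$. The proper subspace $U=\{\alpha\le a_j\}$ contains every $\im(B_i)$. By controllability and~\eqref{rec}, there is a mode $i$ for which $A_iU=\{\alpha_i\le a_j\}$ differs from $U$. These two spaces have the same dimension, and both are spanned by vectors of $v^i$. There are therefore indices $s,s'$ such that
\[
\alpha_i(v^i_s)\le a_j<a_{j+1}\le\alpha(v^i_s),\qquad
\alpha(v^i_{s'})\le a_j<a_{j+1}\le\alpha_i(v^i_{s'}).
\]
So each such gap $(a_j,a_{j+1})$ lies between $\alpha(v^i_s)$ and $\alpha_i(v^i_s)$ for at least two pairs $(i,s)$. The gaps are disjoint, and the squared lengths of disjoint subintervals of an interval add up to at most its squared length. Summing~\eqref{move} over $i$, we obtain
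\[
2\sum_{j=j_0}^{n-1}\delta_j^2\le mD^2.
\]
By~\eqref{trace} and the Cauchy--Schwarz inequality,
\[
L=\sum_{j=1}^na_j\le nH+\sum_{j=j_0}^{n-1}(n-j)\delta_j\le nH+\frac D{\sqrt6}\sqrt m\,n^{3/2}.
\]

Item~2 follows because $3.15/\sqrt6<1.3$. For Item~1 we get
\[
\frac L{\sqrt m\,n^{3/2}}\le\frac{1+\ln n}{\sqrt n}+2.31\ln n+0.82,
\]
which is at most $3\ln n$ for $n\ge16$. For $2\le n\le15$ we have $(n+1)/(2\sqrt n)\le8/\sqrt{15}<3\ln2$, and the claim follows from~\eqref{MG}.
\end{proof}

\begin{remark}\label{rem:relax}
Item~1 remains true if invertibility is replaced by $\im(A_i)+\im(B_i)=\R^n$ for all $i$. As noted in~\cite[Remark~1]{MG}, one can then choose $K_i$ so that $A_i+B_iK_i$ is invertible, and this substitution leaves the recursion~\eqref{rec} unchanged.
\end{remark}

\section{Mode-dependent lower bounds}\label{sec:lower}

The next result shows that no bound linear in $n$ is possible, even with two modes and a common input vector.

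\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for $2\le m\le n$,
\[
\mathcal L(n,m)\ge\mathcal B(n,1,m)\ge c\,\frac{m^{2/3}\,n^{4/3}}{\ln^2(2n/m)}.
\]
\end{theorem}

The proof uses paths modeled on the Schreier graphs of Grigorchuk's groups. Counting their crossings through double covers is the method of traverses of~\cite{BNZ}, and a related parity argument appears in~\cite{BRT}. We choose the paths at random and place many of them in series.

A \emph{labelled path} is a path graph whose edges carry nonempty sets of letters, with adjacent edges having no letter in common. A letter acts on the vertices by exchanging the ends of every edge that carries it and fixing the other vertices. Given a word $w=w_1\cdots w_t$, a \emph{trajectory} is a sequence of vertices $(x_\tau,\dots,x_{\tau'})$, indexed by an interval of $\{0,\dots,t\}$, with $x_k=w_k(x_{k-1})$. A \emph{crossing} is a trajectory from one endpoint of the path to the other that visits no endpoint in between. Let $N_G(w)$ be the number of crossings of the path $G$.

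Letters act bijectively, so a crossing is determined by its position at any one time strictly inside its interval, and also by its final time and position. For a path with $r$ vertices this gives
\begin{equation}\label{sub}
N_G(ww')\le N_G(w)+N_G(w')+r,
\end{equation}
and appending one letter increases $N_G$ by at most $2$. Also, a factor (a block of consecutive letters) of $w$ has no more crossings than $w$.

Fix $\ell\ge1$ and set
\[
r=2^\ell,\qquad d=\lceil\log_2(\ell+1)\rceil,\qquad\Gamma=\{0,1,\dots,d\}.
\]
Choose $\chi_1,\dots,\chi_{\ell-1}$ independently and uniformly among the nonempty subsets of $[d]$. Define a random labelled path $G$ on $[r]$ as follows. The edge $\{x,x+1\}$ carries $\{0\}$ if $x$ is odd, and it carries $\chi_k$ if $x$ is an odd multiple of $2^k$ with $k\ge1$.

\begin{lemma}\label{lem:mean}
For every word $w$ over $\Gamma$, $\E N_G(w)\le11|w|/r$.
\end{lemma}

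\begin{proof}
For $1\le k\le\ell$, let $G_k$ be the labelled path induced on $[2^k]$, and let $N_k=N_{G_k}(w)$. The path $G_{k+1}$ consists of $G_k$ and its mirror image, joined by an edge carrying $\chi_k$. The folding map $x\mapsto\min\{x,2^{k+1}+1-x\}$ from $G_{k+1}$ to $G_k$ commutes with all letters.

Call \emph{excursion} a trajectory of $G_k$ that starts and ends at $1$, avoids $1$ in between, and visits $2^k$. Every crossing of $G_{k+1}$ folds onto an excursion. An excursion contains two crossings of $G_k$, and a crossing lies in at most one excursion. So there are at most $N_k/2$ excursions.

Condition on $\chi_1,\dots,\chi_{k-1}$, which determine the excursions, and fix one excursion. Let $O\subseteq[d]$ be the set of nonzero letters applied an odd number of times while it is at $2^k$. The excursion has two lifts to $G_{k+1}$. They are crossings exactly when they use the middle edge an odd number of times, that is, when $|\chi_k\cap O|$ is odd. This has probability at most
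\[
\frac{2^{d-1}}{2^d-1}\le\frac12\Big(1+\frac1\ell\Big).
\]
Therefore $\E N_{k+1}\le\frac12(1+1/\ell)\,\E N_k$. Since $N_1\le2|w|$, we get $\E N_\ell\le4e|w|/r\le11|w|/r$.
\end{proof}

\begin{lemma}\label{lem:family}
Let $K=r^2$ and $\kappa=17+\log_2(d+1)$. There are realizations $G^1,\dots,G^K$ of $G$ with the following property. If $R\ge2r$ and a word $w$ satisfies $N_{G^j}(w)\ge R$ for all $j$, then
\[
|w|\ge\frac{rR}{12\kappa(1+\ln K)}.
\]
\end{lemma}

\begin{proof}
Take independent copies of $G$, and let $Z(w)$ be the number of indices $j$ with $N_{G^j}(w)\ge r$. By Lemma~\ref{lem:mean} and Markov's inequality, each index is counted with probability at most $11|w|/K$. Hence $\E\,2^{Z(w)}\le e^{11|w|}$. The probability that $Z(w)>\kappa|w|$ for some nonempty word is thus at most
\[
\sum_{t\ge1}(d+1)^te^{11t}2^{-\kappa t}=\sum_{t\ge1}\big(e^{11}2^{-17}\big)^t<1,
\]
since $e^{11}<2^{16}$. Fix realizations for which $Z(w)\le\kappa|w|$ for all words $w$.

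Let $w$ be as in the statement. For each $j$, cut blocks off $w$ from the left, each time taking the shortest prefix with at least $r$ crossings of $G^j$. This produces $n_j$ blocks with at most $r+1$ crossings each, and a remainder with fewer than $r$. By~\eqref{sub}, $R\le3rn_j+r$, so $n_j\ge R/(6r)$.

Fix a position in $w$. For each $j$, at most one block contains it. Let $\lambda_1\le\lambda_2\le\cdots$ be the lengths of these blocks. The first $q$ of them lie in a common factor of length at most $2\lambda_q$, and so $q\le2\kappa\lambda_q$. It follows that $\sum_q1/\lambda_q\le2\kappa(1+\ln K)$. When this inequality is summed over all positions, each block contributes $1$ to the left-hand side. Thus
\[
\frac{KR}{6r}\le\sum_jn_j\le2\kappa(1+\ln K)\,|w|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The first inequality holds by definition. For the second, let $\mu=m-1$ and $R=\mu r^3\ge2r$.

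We build a labelled path on $[2R]$ over the alphabet $[\mu]\times\Gamma$. Divide the first $R$ vertices into $\mu K$ consecutive segments of $r$ vertices, indexed by $(i,j)\in[\mu]\times[K]$. Segment $(i,j)$ is a copy of $G^j$ in which each letter $a$ is renamed $(i,a)$. Every other edge $\{x,x+1\}$ carries the single letter $(1,0)$ if $x$ is odd, and $(1,1)$ if $x$ is even. Since $r$ is even, the letters $(i,0)$ occur only on edges with $x$ odd, and the other letters only on edges with $x$ even. So adjacent edges share no letter.

On $X=[2R]\times\Gamma$, define the permutations
\[
\sigma_i(x,a)=\big((i,a)(x),\,a\big)\quad(i\le\mu),\qquad\sigma_m(x,a)=\big(x,\ a+1\bmod(d+1)\big).
\]
Let $A_i$ be the matrix of $\sigma_i$, and let $B_i=e_o$ for all $i$, where $o=(1,0)\in X$. The dimension of this system is $n(\ell)=2\mu(d+1)8^\ell$.

The space $\mathcal R(i_1\cdots i_t)$ is spanned by the basis vectors indexed by $\sigma_{i_t}\cdots\sigma_{i_{k+1}}(o)$, $1\le k\le t$. Hence $i_1\cdots i_t$ is controllable exactly when every point of $X$ is sent to $o$ by one of the maps $\sigma_{i_k}\cdots\sigma_{i_1}$, $1\le k\le t$. The $\sigma_i$ generate a transitive group, and their inverses are positive powers of them. So the points can be brought to $o$ one after another, and the system is controllable.

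Let $\pi$ be a controllable sequence, and follow the $R$ points $(x,0)$ with $x>R$. Their second coordinates agree at all times. Their first coordinates therefore describe $R$ trajectories for one word $w$ over $[\mu]\times\Gamma$, with $|w|\le|\pi|$. All these trajectories visit vertex $1$. Let $w^{(i)}$ be the word over $\Gamma$ obtained by keeping only the letters of $w$ with first component $i$.

Each trajectory passes through segment $(i,j)$. Consider its first visit to the left endpoint, and its last earlier visit to the right endpoint. Between these two times it uses only edges of the segment, so letters with first component different from $i$ do not move it. Deleting those letters gives a crossing of $G^j$ for $w^{(i)}$. Different trajectories give different crossings, since they never occupy the same vertex at the same time. Thus $N_{G^j}(w^{(i)})\ge R$ for all $i,j$, and Lemma~\ref{lem:family} gives
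\begin{equation}\label{low}
|\pi|\ge\sum_{i=1}^\mu|w^{(i)}|\ge\frac{\mu^2r^4}{12\kappa(1+\ln K)}.
\end{equation}

This bound persists in all larger dimensions. Given a controllable system with invertible $A_i$ and common input vector $b$, choose $\lambda\ne0$ outside the spectrum of $A_1$, and put $\tilde A_i=\operatorname{diag}(A_i,\lambda)$ and $\tilde b=(b,1)$. Let $W$ be the smallest subspace that contains $\tilde b$ and is invariant under all $\tilde A_i$. It projects onto the original state space. It also contains $P(\tilde A_1)\tilde b=(0,P(\lambda))\ne0$, where $P$ is the characteristic polynomial of $A_1$. So $W$ is the whole space. For invertible state matrices, $W$ is the reachable set~\cite[Theorem~1]{MG}, so the new system is controllable. By projection, each of its controllable sequences is controllable for the original system.

Suppose now that $n\ge n(1)=32\mu$, and take the largest $\ell$ with $n(\ell)\le n$. Since $n(\ell+1)\le12\,n(\ell)$, we have $r^3\ge n/(24\mu(d+1))$. Since $8^\ell\le n/\mu\le2n/m$, we have $\ell\le\ln(2n/m)$. Moreover $(d+1)^{4/3}\kappa(1+\ln K)\le C\ell^2$ for an absolute constant $C$. Inserting these estimates and $\mu\ge m/2$ into~\eqref{low} proves the claim.

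Finally, suppose that $m\le n<32\mu$. By~\cite[Theorem~3]{MG}, $\mathcal B(n,1,\mu)\ge n+\mu(\mu-1)/2$ for $\mu\le n-1$. Duplicating a mode gives $\mathcal B(n,1,m)\ge m^2/4$. This is enough, after decreasing $c$ if necessary.
\end{proof}

\section{The degenerate case}\label{sec:deg}

Theorem~\ref{thm:upper} cannot be extended to arbitrary state matrices. In the following example, only one mode violates the condition of Remark~\ref{rem:relax}. It adapts the tail construction for synchronizing automata due to Martyugin~\cite{Mar} (see also~\cite{Ana}).

\begin{example}\label{ex}
Let $n\ge4$, $k=\lfloor n/2\rfloor-1$, $B_1=e_1$ and $B_2=0$. For $j\le k$, set $A_1e_j=e_{j+1}$ and $A_2e_j=0$. Let $A_1$ fix $e_{k+1},\dots,e_n$, and let $A_2$ permute these vectors cyclically. This two-mode system is controllable, and its shortest controllable sequences have length $\lfloor n^2/4\rfloor+n$.
\end{example}

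To see this, note that every reachable space is spanned by canonical basis vectors. Count those with index greater than $k$. Mode $2$ leaves the count unchanged. At the start of a maximal run of mode $1$, the space contains none of $e_1,\dots,e_k$. The run can therefore increase the count only by adding $e_{k+1}$, and only if its length is at least $k+1$. A controllable sequence needs $n-k$ such runs, separated by occurrences of mode $2$. Its length is thus at least
\[
(n-k)(k+2)-1=\lfloor n^2/4\rfloor+n.
\]
The sequence $(1^{k+1}2)^{n-k-1}1^{k+1}$ has this length. It is controllable, because each run adds one to the count and the last run also supplies $e_1,\dots,e_k$.

For comparison, the degenerate example of~\cite[Section~4]{MG} gives length $2n-1$ when $m=2$.

\section{Conclusion}\label{sec:concl}

For systems with invertible state matrices and $2\le m\le n$, we have shown that
\[
c\,\frac{m^{2/3}\,n^{4/3}}{\ln^2(2n/m)}\le\mathcal L(n,m)\le3\sqrt m\,n^{3/2}\ln n.
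\]
With a fixed number $m\geq2$ of modes, the worst-case length is therefore polynomially larger than $n$ and polynomially smaller than $n^2$, while singular modes can make it quadratic. The two bounds do not match, and we have not determined the exact exponent. We also do not know whether the logarithm in the upper bound is needed. Finally, Theorem~\ref{thm:upper} is an existence result. Its proof works in a space of dimension $2^n$, and it leaves open whether a sequence of the stated length can be found in polynomial time.

\end{document}
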